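# A Sharp log log Threshold for Asynchronous Multi Agent Search of Many Planar Targets at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

In active search with region sensing, agents locate $k$ targets among $n$ cells by measuring noisy sums over rectangles. At high signal-to-noise ratio (SNR), the best known guarantees come from bisection and are of order $k\ln(n/k)$ measurements. We show that this order can be beaten in the plane, and we determine the optimum with its constant.

Suppose that targets of equal, known amplitude are placed uniformly on a square grid, with $\sqrt n\le k\le n^{1-\gamma}$ for a fixed $\gamma>0$. Suppose also that $s$, the SNR of one target in a region of $n/k$ cells, tends to infinity. Then full recovery has a sharp threshold at
$$T^\star=\frac{2k\ln(n/k)}{\ln\ln\min\{s,n\}}$$
measurements. Below it, every adaptive policy fails, even with a central planner. Above it, up to $k/\ln^3 n$ identical asynchronous agents succeed without a coordinator, provided that they share completed measurements and their timing does not depend on the data.

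Almost all of their actions are independent random rectangles. The gain over bisection disappears on a line, with dyadic rectangles only, or with at most $n^{1/2-\gamma}$ targets. Our algorithm uses exact posteriors, and we make no claim about its computational cost.

## 1 Introduction

An aerial robot can observe a large region with low precision or a small region with high precision. Region sensing, introduced by Ma, Garnett and Schneider [2], models this choice as a noisy sum over a rectangle. Ghods, Banerjee and Schneider [1] posed the problem for asynchronous teams without a central coordinator. Their work raises two questions. How many measurements does the rectangle constraint force? And can agents that randomize independently do as well as a central planner?

The theory in [1] treats one target without noise. For several targets the evidence is experimental, and it includes an observation that motivates this paper. With the number of cells fixed, their algorithms behave similarly on a line and on a planar grid when there is one target, but do better on the grid when there are several. They attribute this to the larger set of actions.

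We prove that, for many targets at high SNR, the plane has an unbounded advantage over the line. The boundary of a general rectangle crosses dyadic boxes of many aspect ratios, each holding about one target. Noise limits the useful number of aspect ratios to about $\ln s$. Once coarse counts are known, a measurement is therefore a sum of about $\ln s$ small unknown integers, which can carry $\frac12\ln\ln s$ nats. A bisection step carries a bounded amount. The main difficulty is to show that random rectangles sustain the higher rate until almost no uncertainty remains.

### 1.1 Contributions

We assume uniformly placed targets of equal, known amplitude. The first two results concern the plane, with $\sqrt n\le k\le n^{1-\gamma}$ and $s\to\infty$.

- We prove that every adaptive policy with at most $(1-\varepsilon)T^\star$ measurements has full recovery rate tending to zero (Theorem 1).
- We propose CORAL (COrner-RAndomized Localization), which succeeds with $(1+\varepsilon)T^\star$ measurements for any data-independent schedule of $g\le k/\ln^3n$ agents (Theorem 3). The agents share completed measurements. They have no identities and know neither $g$ nor each other's pending actions.
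- We show that $\Omega(k\ln n)$ measurements remain necessary if the same problem is posed on a line or restricted to dyadic rectangles, and in the plane when $k\le n^{1/2-\gamma}$ (Theorem 2).

### 1.2 Related Work

The closest guarantees are for a single agent. CASS, by Malloy and Nowak [3], bisects dyadic intervals. In our notation it needs at most $20(k/s)\ln(8k/\delta)+2k\log_2(n/k)$ region measurements for error probability $\delta$ [2, Table 1]. This is the best earlier guarantee we know of in our regime, and Theorem 3 improves it by an unbounded factor. RSI [2] needs $\tilde O(k/s+k^2)$ measurements on a line, and its authors leave higher dimensions open. The $\Omega(k/s)$ lower bound of [4] does not use the geometry. Search with size-dependent noise is also studied in [5, 6].

On the multi agent side, asynchronous Thompson sampling is analyzed for Gaussian processes in [7] and for one target with point actions in [1]. Exhaustive search without any communication loses a constant factor against a planner [8]. Non-myopic decentralized policies for active search are developed in [9].

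With arbitrary subsets as actions and no noise, our problem is coin weighing [10], where $O(k\ln(n/k)/\ln k)$ measurements suffice; see [11, §5.10]. Berendsohn and Kozma [12] study rectangular tests, but with binary outcomes, non-adaptive designs and a constant number of targets. A double logarithm of similar geometric origin appears in Chazelle's lower bound for off-line range searching [13].

Our proofs borrow several ideas. Revealing random variables to weaken posterior correlations is the pinning method [14, 15], which [16] uses for parallel sampling. Comparing the information already collected with the entropy of the unresolved variables is inspired by the Maxwell construction in coding theory [17]. The lower bound uses the potential function of iterative scaling [18]. The second stage of CORAL uses Gilbert–Moore search trees [19] and random task selection as in the Do-All literature [20].

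**Notation.** Entropy $H$ and mutual information $I$ are in nats, and $H_{\rm bin}$ is the binary entropy function. A dyadic interval has the form $[j2^i,(j+1)2^i)$. A dyadic rectangle, or *box*, is a product of dyadic intervals. We write $\log_2^+x=\max\{0,\log_2x\}$. Limits are taken as $n\to\infty$, and implied constants may depend on parameters declared fixed.

## 2 Problem Formulation: Planar Active Search with Region Sensing

The search space is $\{0,\dots,N-1\}^2$, where $N$ is a power of two and $n=N^2$. The target set $S$ is uniform among all sets of $k$ cells, and $\boldsymbol\beta=\mu\mathbf 1_S$. An action is a rectangle $R_t$, meaning any product of two integer intervals. It returns
$$y_t=\mathbf x_t^{\mathsf T}\boldsymbol\beta+\sigma\zeta_t,\qquad \mathbf x_t=\mathbf 1_{R_t}/\sqrt{|R_t|},\tag{1}$$
with independent standard normal $\zeta_t$. This is the sensing model of [1] with the prior of [2]. The parameters $n,k,\mu,\sigma$ are known. The *full recovery rate* of a policy is the probability that it outputs $S$.

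Let $p=k/n$ and $s=p\mu^2/\sigma^2$, where $s=\infty$ is allowed. For a set $R$, call $\#R=|S\cap R|$ its *count* and $p|R|$ its *mass*. Rescaling (1) gives the *reading*
$$\#R_t+\sqrt{p|R_t|/s}\;\zeta_t .$$
Our main regime is
$$\sqrt n\le k\le n^{1-\gamma}\ \text{ for a fixed }\gamma>0,\qquad s\to\infty\ \text{ at any rate}.\tag{A}$$
We write
$$\bar s=\min\{s,n\},\qquad \ell=\ln\ln\bar s,\qquad H_0=k\ln(n/k),\qquad T^\star=2H_0/\ell .$$

**Multi Agent Setting.** A *schedule* for $g$ agents is an infinite sequence of starts and completions of measurements, with at most $g$ in progress at any time. It is arbitrary, fixed in advance and unknown to the agents. An agent starting a measurement sees the list $\mathbf D$ of completed actions and observations, in order of completion, and may use private randomness. We count every measurement started before the output is determined.

A single sequential agent can simulate any such team, and also any central planner. Lower bounds for sequential policies therefore apply to both.

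## 3 The Limits of Region Sensing

**Theorem 1.** *Assume (A) and fix $\varepsilon\in(0,1)$. Every adaptive, randomized policy with at most $(1-\varepsilon)T^\star$ measurements has full recovery rate tending to $0$.*

The proof is in Appendix A. We reveal a small amount of side information, after which each sufficiently precise measurement involves only $O(\ln\bar s)$ targets that are not yet accounted for. We then show that their number can be predicted, on average, to within roughly its square root, however the rectangles are chosen.

**Where the Gain Disappears.** The next result, proved in Appendix B, shows that a rate of $\ell/2$ nats per measurement needs general rectangles, a second dimension and enough targets.

**Theorem 2.** *In each of the following cases, every policy with $o(k\ln n)$ measurements has full recovery rate tending to $0$, even without noise.*

*(a) The grid is planar, $\sqrt n\le k\le n^{1-\gamma}$, and only dyadic rectangles are sensed.*

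*(b) The grid is $\{0,\dots,N-1\}^d$ with $d$ fixed and $n=N^d$, all products of intervals are allowed, and $1\le k\le N^{1-\gamma}$.*

Case (a) covers CASS and the spatial pyramids of [2]. Case (b) covers the line throughout the sparsity range of (A). For $d=2$ it shows that the exponent $1/2$ in (A) cannot be lowered.

## 4 Our Proposed Algorithm: CORAL

### 4.1 Stage 1: Random Corners

Set
$$B=\lfloor e^\ell/\ell^5\rfloor,\qquad r=4^{\lceil5\ell\rceil},\qquad Q=2^{\lceil\ell^3\rceil}.$$
Let $w_0$ be the power of two with $1/(2r)<pw_0\le1/r$. Let $J$ be the largest multiple of $B$ with $Q^J\le w_0$. For $0\le b\le J$, define widths $w_b=w_0Q^{-b}$ and heights $h_b=Q^b$. These are at most $N$ because $k\ge\sqrt n$. For large $n$,
$$B\ln Q\le(\ln\bar s)/\ell^2,\qquad J\ge B,\qquad Jk\ln Q\le H_0.\tag{2}$$

A *seed* $\omega=(a,u,v)$ consists of a uniform $a\in\{0,B,\dots,J-B\}$ and an independent uniform cell $(u,v)$. Let $u_b$ be $u$ rounded down to a multiple of $w_b$, and let $v_b$ be $v$ rounded down to a multiple of $h_b$. The agent senses
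$$R(\omega)=[u_a,u_{a+B})\times[v_{a+B},v_a).\tag{3}$$
If this is empty, it senses a fixed cell instead. Stage 1 lasts until $m=\lceil(1+\varepsilon/2)T^\star\rceil$ measurements are complete. Call these $\mathbf D_m$.

### 4.2 Stage 2: Search Guided by the Posterior

Split every row into *segments* of length $w_*$, the largest power of two not exceeding $p^{-1}\min\{1,s/(16\ln n)\}$. There are $n_*=n/w_*$ segments. We process them in batches of $\lceil n_*/\ell^2\rceil$, in a fixed order specified in Appendix D.

Within a segment, targets are found from left to right. The position of the next target is an ordered unknown, with "none" as its last value. Comparing it with a threshold requires the count of one interval.

Consider the conditional law of this unknown given $\mathbf D_m$, the contents of earlier batches and the targets already found in the segment. Let $\rho$ be the average of that law and the uniform law. We use a comparison tree that identifies each value $i$ within $2+\log_2(1/\rho(i))$ comparisons. Such a tree exists for every positive distribution on a finite ordered set [19].

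A *round* consists of the next comparison of each unfinished segment in the current batch. We call these comparisons *tasks*. A task is answered once its interval appears in $\mathbf D$ beyond the first $m$ entries. Its answer is the earliest such reading, rounded to the nearest integer. Every agent can therefore compute the current round from $\mathbf D$.

> **Algorithm 1: CORAL**
>
> **Assume:** sensing model (1) and slack $\varepsilon$.
>
> **Whenever an agent is free,** it reads $\mathbf D$ and acts as follows.
> 1. If $|\mathbf D|<m$, draw a seed and sense (3).
> 2. Otherwise, if all segments are finished, output the targets found.
> 3. Otherwise, sense a uniformly random unanswered task of the current round.
>
> Each measurement is appended to $\mathbf D$ on completion.

### 4.3 Theoretical Bounds

The main step is that Stage 1 removes almost all of the uncertainty. The proof is in Appendix C.

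**Proposition 1.** *Assume (A) and fix $\varepsilon\in(0,1)$. Then $H(S\mid\mathbf D_m)=o(T^\star)$.*

Stage 2 can therefore afford to work at a constant information rate. This gives our main result, proved in Appendix D.

**Theorem 3.** *Assume (A) and fix $\varepsilon\in(0,1)$. With probability tending to $1$, uniformly over all $g\le k/\ln^3n$ and all schedules, CORAL outputs $S$ within $(1+\varepsilon)T^\star$ measurements.*

**Remark 1.** Suppose that measurements take unit time and agents never idle. Under the assumptions of Theorem 3, the optimal search time is $(1+o(1))T^\star/g$, with or without a central planner.

**Remark 2.** Some adaptivity is necessary under (A) when $k/\sqrt n\to\infty$. A rectangle distinguishes the two diagonals of a $2\times2$ box only if it contains exactly one cell of the box, and this happens for at most four boxes. So $n/32$ non-adaptive measurements fail to distinguish the diagonals of at least $n/8$ boxes. A given box holds exactly a diagonal pair with probability $(2+o(1))p^2$, and two given boxes both do with probability $(4+o(1))p^4$. By Chebyshev's inequality, the number of undistinguished boxes holding such a pair tends to infinity in probability. Each can be flipped without changing the likelihood, so the full recovery rate tends to $0$.

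## 5 Conclusions

For many uniformly placed targets at high SNR, an optimally chosen planar region measurement is worth asymptotically $\frac12\ln\ln\bar s$ nats, and asynchronous agents attain this rate without a coordinator. Our error terms decay very slowly, so we make no prediction for grids as small as those simulated in [1]. Natural next problems are a polynomial-time version of Stage 2, unequal amplitudes, and the threshold in three or more dimensions.

## References

[1] R. Ghods, A. Banerjee, J. Schneider. Asynchronous multi agent active search. arXiv:2006.14718, 2020.

[2] Y. Ma, R. Garnett, J. Schneider. Active search for sparse signals with region sensing. AAAI, 2017.

[3] M. Malloy, R. Nowak. Near-optimal adaptive compressed sensing. IEEE Trans. Inf. Theory, 2014.

[4] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.

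[5] Y. Kaspi, O. Shayevitz, T. Javidi. Searching with measurement dependent noise. arXiv:1611.08959.

[6] S.-E. Chiu, T. Javidi. Low complexity sequential search with size-dependent measurement noise. arXiv:2005.07814.

[7] K. Kandasamy, A. Krishnamurthy, J. Schneider, B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. AISTATS, 2018.

[8] P. Fraigniaud, A. Korman, Y. Rodeh. Parallel exhaustive search without coordination. arXiv:1511.00486.

[9] A. Banerjee, J. Schneider. Cost-aware diffusion active search. arXiv:2602.19538, 2026.

[10] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.

[11] M. Aldridge, O. Johnson, J. Scarlett. Group testing: an information theory perspective. arXiv:1902.06002.

[12] B. A. Berendsohn, L. Kozma. Geometric group testing. arXiv:2004.14632.

[13] B. Chazelle. Lower bounds for off-line range searching. Discrete Comput. Geom., 1997.

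[14] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[15] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[16] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC, 2024.

[17] C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. IEEE Trans. Inf. Theory, 2008.

[18] J. Darroch, D. Ratcliff. Generalized iterative scaling for log-linear models. Ann. Math. Statist., 1972.

[19] E. Gilbert, E. Moore. Variable-length binary encodings. Bell Syst. Tech. J., 1959.

[20] C. Georgiou, A. Shvartsman. *Do-All Computing in Distributed Systems.* Springer, 2008.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.

[22] B. Rogozin. An estimate for concentration functions. Theory Probab. Appl., 1961.

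---

# Appendix

Throughout, $n$ is sufficiently large. We use four standard facts.

**(F1)** A nonnegative integer variable with mean at most $x$ has entropy at most $(1+x)\ln(1+x)-x\ln x\le\ln(e(1+x))$. The vector of counts in a partition of the grid into $K$ parts has entropy at most $\ln\binom{K+k}{k}\le k\ln(e(1+K/k))$.

**(F2)** The count of a set of mass $\lambda$ has mean $\lambda$ and variance at most $\lambda$. For $j\ge2\lambda$, it is at least $j$ with probability at most $e^{-j/6}$, by the Chernoff bound for sampling without replacement [21]. If a set of mass $M$ is split into parts of mass at most $x$, the expected number of targets that share their part with another target is at most $Mx$.

**(F3)** (Kolmogorov–Rogozin [22].) For independent integer variables $X_i$ and an absolute constant $c_0$,
$$\max_z\mathbb P\Big(\sum_iX_i=z\Big)\le c_0\Big(\sum_i\big(1-\max_z\mathbb P(X_i=z)\big)\Big)^{-1/2}.$$

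**(F4)** Let the discrete pairs $(Y,X)$ and $(Y',X')$ be at total variation distance $\tau$, and let $Y$ be a nonnegative integer with mean at most $x$. Then
$$H(Y\mid X)\le H(Y'\mid X')+H_{\rm bin}(\tau)+\tau\ln(e(1+x/\tau)).$$
To see this, couple the pairs optimally, condition on whether they differ, and apply (F1) on the event that they do.

## A Proof for Theorem 1

**Lemma 1.** *Fix $\lambda_0\ge2$. There is a function $W$ of $S$ with*
$$H(W)\le c\,\frac{\ln\lambda_0}{\lambda_0}\,k\ln n,$$
*where $c$ is absolute, that has the following property. For every rectangle $R$, the pair $(W,R)$ determines a set $R^\circ\subseteq R$ and the count $\#(R\setminus R^\circ)$, and*
$$\#R^\circ\le16\lambda_0\big(3+\log_2^+(p|R|)\big).$$
*If $R$ is dyadic, then $\#R^\circ\le4\lambda_0$.*

*Proof.* Let $A$ be the power of two with $\lambda:=pA\in[\lambda_0,2\lambda_0)$. Call a box *basic* if its area is $A$. There are at most $(1+\log_2N)k/\lambda$ basic boxes. A basic box is *crowded* if its count exceeds $2\lambda$.

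The level-$i$ grid of a box cuts each side into $2^i$ equal parts, or into unit lengths if the side is shorter than $2^i$. For a crowded box, take the least $i$ such that each vertical or horizontal strip of this grid has thickness one or holds at most one target. Let $W$ record the count of every basic box and, for every crowded box, this $i$ and the counts of its grid cells.

*Entropy.* Given that a crowded box has count $j$, a union bound over pairs of targets gives $\mathbb P(i>x)\le j^22^{-x}$ for integers $x\ge0$. Hence $\mathbb E i=O(\ln j)$. Each target's grid cell takes at most $2i$ bits, so the extra record has conditional entropy $O(j^2)$. By (F1) and (F2), each basic box contributes at most
$$\ln(e(1+\lambda))+O\Big(\sum_jj^2e^{-j/6}\Big)=O(\ln\lambda).$$
This proves the entropy bound.

*Pieces.* Call a rectangle a *piece* if it lies inside a basic box. If that box is not crowded, the piece holds at most $2\lambda$ targets. If it is crowded, the piece consists of whole grid cells, whose counts are known, and a remainder inside at most four strips of thickness greater than one. That remainder holds at most four targets. Either way, the piece leaves a known set with at most $4\lambda_0$ targets unaccounted for.

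It remains to partition $R=I_1\times I_2$ into basic boxes and at most $12+4\log_2^+(|R|/A)$ pieces. Let $h$ be the least power of two with $h\ge\max\{|I_2|,A/N\}$, and let $w=\max\{1,A/h\}$. Then $w,h\le N$. Either $h<2|I_2|$ or $w=N$, so
$$|I_1|/w\le\max\{1,2|R|/A\}.$$

Partition $I_1$ into dyadic intervals of lengths $w,2w,4w,\dots$, with at most two of each length, and at most two end intervals. Each end interval lies in a dyadic interval of length $w$, and there are none if $w=1$.

- An end interval times $I_2$ meets at most two $w\times h$ boxes, so it gives at most two pieces.
- A dyadic interval of length $w'<A$ times $I_2$ consists of $w'\times(A/w')$ boxes and at most two pieces.
- A dyadic interval of length $w'\ge A$ times $I_2$ is a union of $A\times1$ boxes.

At most $2+\log_2^+(|R|/A)$ lengths occur, which gives the claimed number of pieces. Finally, a dyadic rectangle is either a disjoint union of basic boxes or a single piece. ∎

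**Lemma 2.** *Suppose that sets $E_1,E_2,\dots$ are presented one at a time, each followed by its count $c_t=\#E_t$. There is a rule that predicts $\hat c_t\ge0$ before seeing $c_t$ and satisfies, for every $S$ and every sequence of sets,*
$$\sum_t(\sqrt{c_t}-\sqrt{\hat c_t})^2\le H_0 .$$

*Proof.* Give each cell $i$ a weight $\pi(i)$, initially $p$. Predict $\hat c_t=\sum_{i\in E_t}\pi(i)$. If $\hat c_t>0$, then multiply the weights in $E_t$ by $c_t/\hat c_t$. Target weights stay positive, so $\hat c_t=0$ implies $c_t=0$.

The potential $\sum_i\pi(i)-\sum_{i\in S}(1+\ln\pi(i))$ is nonnegative and starts at $H_0$. Step $t$ lowers it by $c_t\ln(c_t/\hat c_t)-c_t+\hat c_t$. This is at least $(\sqrt{c_t}-\sqrt{\hat c_t})^2$, by $\ln x\le x-1$ applied to $x=\sqrt{\hat c_t/c_t}$, and trivially if $c_t=0$. ∎

*Proof of Theorem 1.* Fix the policy's internal randomness, let $T\le(1-\varepsilon)T^\star$ be its budget, and give it $W$. Put $c_t=\#R_t^\circ$. Call $R_t$ *light* if $p|R_t|\le\bar s^2$, and *heavy* otherwise.

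For a light rectangle, reveal $c_t$ exactly, which can only help the policy. By Lemma 1, $c_t\le\Lambda$ for an integer $\Lambda=O(\ln\bar s)$. Run the predictor of Lemma 2 on the sets $R_t^\circ$ of the light rectangles.

A heavy rectangle can exist only if $\bar s=s$. Its noise variance is $\nu_t=p|R_t|/s\ge\sqrt{p|R_t|}$. Lemma 1 then gives $c_t^2/\nu_t=O(1)$.

Let $\theta=\varepsilon/4$. Define a law $\mathbb Q$ for $W$ and the answers, not depending on $S$, as follows.

- Draw $W$ from its marginal law $P_W$.
- For a heavy rectangle, draw the reading from the normal law with mean $\#(R_t\setminus R_t^\circ)$ and variance $\nu_t$.
- For a light rectangle, draw $c\in\{0,\dots,\Lambda\}$ with probability proportional to $\exp\big(-\theta(\sqrt c-\sqrt{\min\{\hat c_t,\Lambda\}})^2\big)$.

For $c,c'\in[0,\Lambda]$ we have $(\sqrt c-\sqrt{c'})^2\ge(c-c')^2/(4\Lambda)$. So the normalizing constant in the last case is at most $1+\sqrt{4\pi\Lambda/\theta}$. Truncating $\hat c_t$ at $\Lambda$ only improves the prediction. By Lemma 2, the log-likelihood ratio $L$ of the true law given $S$ against $\mathbb Q$ satisfies
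$$L\le-\ln P_W(W)+\theta H_0+T\ln\big(1+\sqrt{4\pi\Lambda/\theta}\big)+\sum_{t\text{ heavy}}\Big(\frac{c_t^2}{2\nu_t}+\frac{c_t\zeta_t}{\sqrt{\nu_t}}\Big).\tag{4}$$

The third term is at most $T(\ell/2+O(1))\le(1-\varepsilon+o(1))H_0$. The last sum has expected absolute value $O(T)=o(H_0)$. By Markov's inequality, the first term exceeds $\varepsilon H_0/4$ with probability at most $4H(W)/(\varepsilon H_0)$.

The decision regions for different outputs are disjoint. Hence, for every $x$,
$$\mathbb P(\text{output}=S)\le\mathbb P(L>x)+e^x\big/\tbinom nk .$$
Take $x=(1-\varepsilon/4)H_0$, and use $\binom nk\ge e^{H_0}$ and $H_0\ge\gamma k\ln n$. The limit superior of the full recovery rate is at most $4c\ln\lambda_0/(\varepsilon\gamma\lambda_0)$. Letting $\lambda_0\to\infty$ completes the proof. ∎

## B Proof for Theorem 2

(a) Repeat the preceding proof with $\varepsilon=1/2$, treating every rectangle as light and taking $\Lambda=\lceil4\lambda_0\rceil$. The third term of (4) is now $O(T)=o(H_0)$, and the conclusion follows in the same way.

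(b) Let $w$ be a power of two in $[N^{\gamma/2}/2,N^{\gamma/2}]$. Along each axis, cut the grid into slabs of thickness $w$, and reveal the counts of the resulting cubes. Each slab has mass at most $N^{-\gamma/2}$. With $j=\lceil4/\gamma\rceil$, the probability that some slab holds more than $j$ targets is at most $dN\cdot N^{-2}$.

Outside this event, $S$ is conditionally uniform on at least $(w^d/j)^k$ sets. A rectangle cuts only cubes lying in at most $2d$ slabs, so its count has at most $2dj+1$ possible values. The full recovery rate is therefore at most
$$(2dj+1)^T(j/w^d)^k+o(1),$$
which tends to $0$ when $T=o(k\ln n)$. ∎

## C Proof for Proposition 1

The schedule is fixed, so the seeds $\omega_1,\dots,\omega_m$ of $\mathbf D_m$ are independent. We extend them to an infinite independent sequence. The variables $V$ and $Z$ below are used only in the analysis.

### C.1 Reduction to Sums over Patches

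Let $V$ record the counts of all $(w_b/r)\times h_b$ boxes for $b<J$, and of all $w_J\times h_J$ boxes. It determines the count of every $w_b\times h_b$ box for $b\le J$. By (F1) and (2),
$$H(V)=O(Jk\ln r)=O(H_0/\ell^2).\tag{5}$$

A *patch* of level $b<J$ is a $(w_b/r)\times h_{b+1}$ box. All patches have the same mass $M\in(Q/(2r^2),Q/r^2]$, and $M\ge e^{\ell^3/2}$. The set $\mathcal P$ of all patches has size $Jk/M$.

Divide a level-$b$ patch $P$ into $q=Q/r$ columns of width $w_{b+1}$ and $Q$ rows of height $h_b$. Its *table* $C_P$ lists the resulting $qQ$ counts. The row sums and column sums of every table are determined by $V$.

Let $F_P(i,j)$ be the count in the first $i$ columns and first $j$ rows. We call $(i,j)$ an *anchor* if $0\le i<q$ and $0\le j<Q$. The values of $F_P$ with $i=q$ or $j=Q$ are determined by $V$.

For a seed $\omega=(a,u,v)$, let $P_b$ be the level-$b$ patch containing $(u,v)$. Its lower left corner is $(\tilde u_b,v_{b+1})$, where $\tilde u_b$ is $u$ rounded down to a multiple of $w_b/r$. Define
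$$\xi_b=\#\big([\tilde u_b,u_{b+1})\times[v_{b+1},v_b)\big),\qquad Y=\sum_{b=a}^{a+B-1}\xi_b .$$
Thus $\xi_b$ is the value of $F_{P_b}$ at a uniformly random anchor.

The rectangle $R(\omega)$ is the disjoint union, over $a\le b<a+B$, of the following four sets:

1. $[u_b,u_{b+1})\times[v_{a+B},v_{b+1})$, a union of $w_{b+1}\times h_{b+1}$ boxes;
2. $[u_b,\tilde u_b)\times[v_{b+1},v_b)$, a union of $(w_b/r)\times h_b$ boxes;
3. the rectangle counted by $\xi_b$;
4. $[u_b,u_{b+1})\times[v_b,v_a)$, which has mass at most $1/r$.

The first two counts are determined by $V$ and $\omega$. Round the reading, taken to be $0$ if $R(\omega)$ is empty, and subtract these known counts. The result is $Y+\chi$ for an integer error $\chi$. Since $R(\omega)$ has mass at most $Q^B$,
$$\mathbb E|\chi|\le B/r+2\sqrt{Q^B/s}=o(1).$$
Applying (F1) to the positive and negative parts of $\chi$ gives $H(\chi)=o(1)$. Writing $Y_t$ for the sum belonging to $\omega_t$, we obtain
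$$H(Y_1,\dots,Y_m\mid\mathbf D_m,V,\omega_1,\dots,\omega_m)=o(m).\tag{6}$$

### C.2 Open and Closed Patches

A *group* consists of the $r$ level-$b$ patches inside one $w_b\times h_{b+1}$ box. Independently for each group, choose a uniform ordering of its patches and a uniform $j\in\{0,\dots,\sqrt r-1\}$, and *pin* the first $j$ patches. Let $Z$ record the pinned set and the tables of its patches.

Given its row sums, a table is specified by at most $\ln Q$ nats per target. Each patch is pinned with probability at most $1/\sqrt r$. By (2),
$$H(Z\mid V,\text{pinned set})\le H_0/\sqrt r.\tag{7}$$

Let $\mathcal K_t=(V,Z,\omega_1,Y_1,\dots,\omega_t,Y_t)$. The *uncertainty* of anchor $(i,j)$ of $P$ at time $t$ is
$$1-\max_z\mathbb P\big(F_P(i,j)=z\mid\mathcal K_t\big).$$
Let $\bar\delta_P$ be its average over all anchors. With $\delta=\ell^{-7}$, call $P$ *open* if $\bar\delta_P>\delta$, and *closed* otherwise. Let $U_t$ be the set of open patches, and put
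$$\alpha_t=\mathbb E|U_t|/|\mathcal P|,\qquad \eta_t=H(Y\mid\omega,\mathcal K_t).$$
Here and below, $\omega$ is a fresh seed and $Y$ is its sum. The sequence $\eta_t$ is non-increasing. All estimates below are uniform in $t$.

Our first lemma says that open patches keep new measurements informative.

**Lemma 3.** $\eta_t\ge(1-o(1))\,\alpha_t\ell/2-O(\ell^{-6})$.

*Proof. Step 1: the summands are nearly independent.* Fix $a$, $b$, $v$ and $u_b$. Then $\xi_{<b}=(\xi_a,\dots,\xi_{b-1})$ is a fixed function of $S$, with entropy at most $B\ln(e(1+M))$. Meanwhile $P_b$ is uniform in a fixed group.

Let $\pi_1,\pi_2,\dots$ be the ordering of this group. Let $\mathcal K'$ be $\mathcal K_t$ with this group's part of $Z$ removed. A pinned patch has zero conditional mutual information with $\xi_{<b}$. A uniform unpinned patch is distributed as the next patch in the ordering. Averaging over $P_b$ and using the chain rule gives
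$$\mathbb E_{P_b}I(C_{P_b};\xi_{<b}\mid\mathcal K_t)\le\frac1{\sqrt r}\sum_{j<\sqrt r}\mathbb E_\pi I(C_{\pi_{j+1}};\xi_{<b}\mid\mathcal K',C_{\pi_1},\dots,C_{\pi_j})\le\frac{H(\xi_{<b})}{\sqrt r}.$$

Given the values of $(\omega,\mathcal K_t)$, let $\Gamma$ be the relative entropy of the joint law of $(\xi_b)_b$ with respect to the product of its marginals. Since $\xi_b$ is a function of $\omega$ and $C_{P_b}$,
$$\mathbb E\Gamma=\sum_bI(\xi_b;\xi_{<b}\mid\omega,\mathcal K_t)\le\frac{B^2\ln(e(1+M))}{\sqrt r}\le e^{-\ell}.\tag{8}$$

*Step 2: many summands are uncertain.* The expected number of open patches among $P_a,\dots,P_{a+B-1}$ is $\alpha_tB$. So at least $\delta B$ of them are open with probability at least $\alpha_t-\delta$. On this event, $\sum_b\bar\delta_{P_b}\ge\delta^2B$.

Condition on $\mathcal K_t$ and $a$. Let $\delta_b$ be the uncertainty of the anchor selected in $P_b$, which is a function of $(u_{b+1},v_b)$. Put $\delta_b'=\mathbb E[\delta_b\mid\tilde u_b,v]$. This is a function of $(\tilde u_b,v_b)$, and $\bar\delta_{P_b}=\mathbb E[\delta'_b\mid u,v_{b+1}]$.

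The differences $\delta_b-\delta'_b$ are orthogonal, because those of smaller index are functions of $(\tilde u_b,v)$. The differences $\delta'_b-\bar\delta_{P_b}$ are orthogonal, because those of larger index are functions of $(u,v_{b+1})$. All of them are bounded by $1$, so
$$\mathbb E\Big(\sum_b(\delta_b-\bar\delta_{P_b})\Big)^2\le4B.$$
By Chebyshev's inequality, and since $16/(\delta^4B)\le\delta$,
$$\mathbb P\Big(\sum_b\delta_b\ge\delta^2B/2\Big)\ge\alpha_t-2\delta.\tag{9}$$

*Step 3: the entropy of the sum.* Given $(\omega,\mathcal K_t)$, let $\nu$ be the law of $Y$. Let $\nu'$ be the law of the sum under the product of the marginals. By data processing,
$$H(\nu)=\sum_z\nu(z)\ln\frac1{\nu'(z)}-\mathrm{KL}(\nu\|\nu')\ge-\ln\max_z\nu'(z)-\Gamma .$$
The first term on the right is always nonnegative. On the event in (9), (F3) shows that it is at least
$$\tfrac12\ln(\delta^2B/2)-\ln c_0=\ell/2-O(\ln\ell).$$
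Taking expectations and using (8) and (9) proves the lemma. ∎

Let $G_t$ record $U_t$ and the tables of the closed patches. Let $C_{U_t}$ denote the tables of the open patches. We next show that the closed tables are almost known.

**Lemma 4.** $H(G_t\mid\mathcal K_t)=O(H_0/\ell^2)$ and $H(C_{U_t}\mid V,U_t)\le(\alpha_t+M^{-1/2})H_0$.

*Proof.* For the second bound, each target in an open patch costs at most $\ln Q$. By (F2),
$$\mathbb E\sum_{P\in U_t}\#P\le M\,\mathbb E|U_t|+\sum_P\mathbb E|\#P-M|\le(\alpha_t+M^{-1/2})Jk .$$
Now apply (2).

For the first bound, condition on a value of $\mathcal K_t$ and take a closed patch $P$. Let $\kappa$ be the power of two in $[\ell^2,2\ell^2)$. Choose an independent uniform anchor $(i_0,j_0)$.

For each $z=q,q/2,\dots,r$, put $z'=rQ/(\kappa z)$, a power of two between $1$ and $Q$. Cut the columns into *$z$-strips* at the positions congruent to $i_0$ modulo $z$. Cut the rows into *bands* at the positions congruent to $j_0$ modulo $z'$. The cuts cross at $qQ/(zz')\le2\kappa M$ anchors, and every anchor is equally likely to be a crossing. The values of $F_P$ at the crossings, together with $V$, give the count in each intersection of a $z$-strip and a band.

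Let $X_z$ list the counts in the intersections of single rows with $z$-strips. Regard the whole patch as the only $2q$-strip, so that $X_{2q}$ is known from $V$. We describe $X_z$ given $X_{2z}$ in two parts.

First, give the values of $F_P$ at the crossings. Since $P$ is closed, Fano's inequality and concavity bound their entropy, averaged over $(i_0,j_0)$, by
$$2\kappa M\big(H_{\rm bin}(\delta)+\delta\ln(1+\#P)\big).$$
The expectation of this bound is $O(\kappa M\ell^{-4})=O(M/\ell^2)$.

Second, call the intersection of a $2z$-strip and a band a *block*. Each block meets at most two $z$-strips. If it holds one target, the crossing values tell us which strip contains that target. For every other block, spend one bit per target. A block contains at most $2zz'$ table entries, each of mass at most $1/(rQ)$, so its mass is at most $2/\kappa$. By (F2), the expected number of these bits, averaged over $\mathcal K_t$, is at most $2M/\kappa=O(M/\ell^2)$. Restricting to the event that $P$ is closed can only lower this expectation.

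There are at most $\log_2Q$ values of $z$. After the last one, $X_r$ determines $C_P$ up to $\ln r$ nats per target. Summing over patches gives
$$H(G_t\mid\mathcal K_t)\le|\mathcal P|\,M\big(O(\ell^{-2}\ln Q)+\ln r\big)=O(H_0/\ell^2).\qquad∎$$

The last lemma produces the sharp constant. If a new measurement is still informative, then each earlier measurement was about as informative about the patches that remain open, or more so. But those patches have only a limited amount of entropy to give.

**Lemma 5.** *Let $\Delta=\lceil T^\star/\sqrt\ell\,\rceil$. For $T^\star\le t\le2T^\star$,*
$$t\,\eta_{t+\Delta}\le\big(\alpha_t+O(\ell^{-3/2})\big)H_0 .$$

*Proof.* Write $U=U_t$ and $G=G_t$. For $j\ge0$, define
$$\eta'_j=H(Y\mid\omega,\mathcal K_j,G),\qquad \eta''_j=H(Y_{j+1}\mid\omega_{j+1},\mathcal K_j,G).$$
The sequence $\eta'_j$ is non-increasing.

*Later measurements.* For $j\ge t$, the seed $\omega_{j+1}$ is independent of $(S,\mathcal K_j,G)$. Hence $\eta_j-\eta'_j=I(G;\omega_{j+1},Y_{j+1}\mid\mathcal K_j)$. Sum over $t\le j<t+\Delta$, and use monotonicity and Lemma 4:
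$$\eta_{t+\Delta}\le\eta'_t+H(G\mid\mathcal K_t)/\Delta\le\eta'_t+O(\ell^{-1/2}).\tag{10}$$

*Earlier measurements.* The sum $Y_{j+1}$ is a function of $(\omega_{j+1},G,C_U)$. Therefore $\eta''_j\le I(C_U;\omega_{j+1},Y_{j+1}\mid\mathcal K_j,G)$. The chain rule and Lemma 4 give
$$\sum_{j<t}\eta''_j\le H(C_U\mid V,U)\le(\alpha_t+M^{-1/2})H_0.\tag{11}$$

*Comparing the two.* For $j<t$, the quantities $\eta'_j$ and $\eta''_j$ may differ, because $U$ depends on $\omega_{j+1}$. Let
$$\iota_j=I(\omega_{j+1};U\mid S,Z,\omega_1,\dots,\omega_j).$$
By the chain rule, $\sum_{j<t}\iota_j\le H(U)\le|\mathcal P|\le t/M$, where we used $Jk\le T^\star$.

The seed $\omega_{j+1}$ is independent of $(S,Z,\omega_1,\dots,\omega_j)$. So $\iota_j$ is the relative entropy between the law of $(S,Z,\omega_1,\dots,\omega_j,U,\omega_{j+1})$ and the law of the same tuple with its last entry replaced by a fresh seed. By Pinsker's inequality, these laws are at total variation distance at most $\sqrt{\iota_j}$.

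The variables in $\eta''_j$ and $\eta'_j$ are the same functions of these two tuples, and $\mathbb EY\le BM$. Thus (F4) gives $\eta'_j\le\eta''_j+O(\ell^3\iota_j^{1/4})$. By monotonicity and concavity,
$$t\eta'_t\le\sum_{j<t}\eta'_j\le\sum_{j<t}\eta''_j+O(t\ell^3M^{-1/4}).$$
Combine this with (10), (11), $t=O(H_0/\ell)$ and $M\ge e^{\ell^3/2}$. ∎

### C.3 Completing the Proof

For $(1+\varepsilon/4)T^\star\le t\le2T^\star$, Lemmas 3 and 5 give
$$\alpha_{t+\Delta}\le\frac{\alpha_t}{1+\varepsilon/8}+O(\ell^{-3/2}).$$
Start at $t=\lceil(1+\varepsilon/4)T^\star\rceil$ and iterate $\lceil\ell^{1/4}\rceil$ times. This increases $t$ by $o(T^\star)$, so we reach some $t\le m$ with $\alpha_t=O(\ell^{-3/2})$. By Lemma 4, the collection $C$ of all tables satisfies
$$H(C\mid\mathcal K_m)\le H(G_t\mid\mathcal K_t)+H(C_{U_t}\mid V,U_t)=O(H_0\ell^{-3/2}).\tag{12}$$

We now pass from the tables to $S$. The counts of the $w_0\times1$ boxes are known from $V$. Suppose that the counts of the $w_b\times1$ boxes are known. The level-$b$ tables give the counts of all $w_{b+1}\times h_b$ boxes. They therefore identify the $w_{b+1}\times1$ box of each target that is alone in its $w_b\times h_b$ box. By (F2), at most $k/r$ targets on average are not alone, and each of these costs $\ln Q$.

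After $J$ steps, each target is confined to $w_J<Q^B$ cells. By (2),
$$H(S\mid V,C)\le H_0/r+kB\ln Q=O(H_0/\ell^2).\tag{13}$$

Finally, given $\mathbf D_m$, the seeds and the pinned set carry no information about $S$. So $H(S\mid\mathbf D_m)$ is at most the sum of the entropies in (5), (6), (7), (12) and (13). Each of them is $o(H_0/\ell)$. ∎

## D Proof for Theorem 3

An interval inside a segment has noise variance at most $1/(16\ln n)$. Its rounded reading is therefore wrong with probability at most $2n^{-2}$. With probability $1-o(1)$, no such error occurs among the first $n\ge2T^\star$ measurements. It suffices to analyze the run in which all tasks receive exact answers, and that run outputs $S$. Stage 1 starts at most $m+g$ measurements.

**The order of the segments.** Take a uniformly random order. Let $f_j$ be the entropy of the content of segment $j+1$ given $\mathbf D_m$ and the contents of the first $j$ segments, averaged over orders. By symmetry, $f_j$ is non-increasing. By the chain rule, $\sum_jf_j=H(S\mid\mathbf D_m)$.

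Let $z=\lceil n_*/\ell^2\rceil$ be the batch size. Given $\mathbf D_m$ and the earlier batches, a segment in batch $i=0,1,\dots$ has average entropy $f_{iz}$. For $i\ge1$, we have $zf_{iz}\le\sum_{(i-1)z\le j<iz}f_j$. The sum $\Sigma$ of these conditional entropies over all segments therefore has average at most
$$zf_0+H(S\mid\mathbf D_m)\le\frac{2nH_{\rm bin}(p)}{\ell^2}+o(T^\star)=o(T^\star),$$
by Proposition 1. CORAL uses an order that minimizes $\Sigma$. The law of $(S,\mathbf D_m)$ does not depend on the schedule, so neither does this order.

**The number of tasks and rounds.** A segment with $j$ targets requires at most $j+1$ searches. A search whose outcome has conditional probability $x$ uses at most
$$3+\min\{\log_2(1/x),\ \log_2(w_*+1)\}$$
comparisons. By the chain rule, the expected total number of tasks is at most $\Sigma/\ln2+3(k+n_*)$. This is $o(T^\star)$, because $n_*=O(k+(k/s)\ln n)$ and $\ell=o(\min\{s,\ln n\})$.

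Segments have mass at most $1$, so by (F2) the largest segment count has expectation $O(\ln n)$. There are $O(\ell^2)$ batches. The expected number of rounds is therefore $O(\ell^2\ln^2n)$.

**The cost of asynchrony.** Condition on $S$ and on the history up to the beginning of a round with $x$ tasks. While at least $2g$ tasks are unanswered, a free agent picks a task that is not in progress with probability at least $1/2$. Such a task has not been started earlier in the round. So this part of the round uses at most $2x$ starts in expectation.

Once fewer than $2g$ tasks are unanswered, divide the subsequent starts into runs of $3g$. At least $2g$ measurements of each run complete before the next run begins, and the schedule fixes which ones. A task that is still unanswered at that point was available to each of them and chosen by none. This has conditional probability at most $(1-1/(2g))^{2g}\le1/e$. The expected number of runs is thus at most
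$$\sum_{j\ge0}\min\{1,2ge^{-j}\}\le\ln(2g)+3 .$$

A round with $x$ tasks therefore uses at most $2x+O(g\ln n)$ starts in expectation. Summing over rounds, and using $g\le k/\ln^3n$ and $\ell\le\ln\ln n$, the expected cost of Stage 2 is
$$o(T^\star)+O(g\ell^2\ln^3n)=o(T^\star).$$
By Markov's inequality, the total number of measurements is at most $m+g+\varepsilon T^\star/4\le(1+\varepsilon)T^\star$ with probability $1-o(1)$. None of these bounds depends on the schedule. ∎
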